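# Slowly Depressing Synapses Turn Excitatory Neural Networks into Critical Sandpiles

Claude

*Autonomous unpublished manuscript*

**Levina, Herrmann and Geisel [1] proposed that synaptic depression explains the power-law avalanches recorded in cortical tissue [2]. The proposal has been disputed [3,4], because their model lacks the conservation law that makes sandpiles critical. Here we prove that slow depression generates this law. We take their non-leaky excitatory model with an arbitrary synaptic matrix, assuming that the maximal weights onto each neuron have a bounded sum that exceeds the threshold by a fixed margin. Let $u$ be the fraction of transmitter used per spike, and let $\eta$ be the product of $u$, the recovery time and the mean input current. As $u\to0$ at fixed $\eta$, the weights concentrate at a matrix whose spectral radius is within $O(\eta)$ of one. For bounded degrees and slightly random input amplitudes, the whole avalanche distribution converges to that of the Abelian sandpile with this matrix, uniformly in the network size. On large periodic lattices with sufficiently small inputs, then letting $\eta\to0$ gives the size exponents $1$, $4/3$ and $3/2$ in dimensions $2$, $3$ and $\ge4$, for every coupling $\alpha>1$. The limit $\eta\to0$ at fixed $u$ is not covered.**

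The analysis in [1] replaces the dynamical synapses of a fully connected network by static ones of the same mean strength, whose avalanche distribution is known [5]. Other connectivities were studied there by simulation. Bonachela et al. [3] rejected this replacement. They argued that the weights keep fluctuating around the critical value, that criticality requires tuning, and that the tuned model belongs to the class of dynamical percolation. Related models have since been examined by mean-field arguments and simulation [6], and rigorously at the level of mean-field equations [7]. We know of no published theorem on the avalanches of the model of [1].

The static network is much better understood. It is a continuous version [8,9] of Dhar's Abelian sandpile [10]. Schünemann, Ernst and Kesseböhmer [11] computed its avalanche distribution for arbitrary weights under which no neuron fires twice in an avalanche. It is critical only if its weights are tuned. We show that slow synapses do this tuning themselves, and that their remaining fluctuations do not affect the avalanches.

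Consider $N$ neurons with potentials $h_i\in[0,1)$ and synaptic resources $x_i\in(0,1]$, in an arbitrary initial state. The synapse from $j$ to $i$ has weight $A_{ij}x_j$, where $A_{ij}\ge0$ and
$$1<\alpha_-\le\sum_jA_{ij}\le\alpha_+\qquad\text{for all }i .$$
The neurons receive independent Poisson streams of external inputs. The amplitudes $\zeta$ are independent and uniform on $[\lambda I,I]$, where $0<I\le1$ and $\lambda\in[0,1]$ is fixed. We choose the unit of time so that each neuron receives mean input $1$ per unit time.

An input that raises a potential to $1$ or above starts an instantaneous avalanche, which proceeds in generations. In each generation every neuron $j$ with $h_j\ge1$ fires once. This lowers $h_j$ by $1$, raises each $h_i$ by $A_{ij}x_j$, and then depletes $x_j$. The resources obey
$$x_j\mapsto(1-u)x_j\ \text{ at a spike of }j,\qquad \dot x_j=\frac{1-x_j}{\tau}\ \text{ otherwise}.\tag{1}$$
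Depletion bounds the number of spikes in an avalanche. We record an avalanche as the sequence $(U_0,\dots,U_k)$ of sets that fire in successive generations. Its duration is $k+1$ and its size is $L=\sum_l|U_l|$.

We put $\eta=u\tau$ and assume $\eta\le1$ and $u\le1/2$. The model of [1], with Poisson input times, is the case $A_{ij}=\alpha/N$, $\lambda=1$, $\tau=\nu I$. No single parameter plays the role of a distance from the critical coupling: $\eta$ measures how slowly the network is driven, and $u$ how slowly its synapses change.

The self-consistency condition of [1] becomes the system
$$\beta_i=\eta+\sum_jA_{ij}\frac{\beta_j}{1+\beta_j},\qquad x_j^*=\frac1{1+\beta_j},\qquad W_{ij}=A_{ij}x_j^*,\tag{2}$$
in which $\beta_i/\eta$ represents a firing rate. Our first result shows that the spiking dynamics finds its solution from every initial state. Angle brackets denote expectations.

**Theorem 1.** *Equation (2) has a unique positive solution, and the spectral radius of $W$ satisfies*
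$$\frac{\eta}{\alpha_++1}\le1-\rho(W)\le\frac{\eta}{\alpha_--1}.\tag{3}$$
*For every neuron $j$,*
$$\limsup_{t\to\infty}\frac1t\int_0^t\big\langle(x_j(t')-x_j^*)^2\big\rangle\,dt'\le C\,\frac{u^{1/3}}{\eta^2},\tag{4}$$
*where $C$ depends only on $\alpha_\pm$.*

The network may be directed, disordered and of any size or degree. If all row and column sums of $A$ equal $\alpha$, a spike at the weights $W$ removes one unit of potential and distributes $1-O(\eta)$. This is the emergent conservation law.

Concentration of the weights does not by itself determine the avalanches. Small errors accumulate in the potentials and are correlated with them, and a large network always contains atypical regions. The next theorem controls these effects.

Let $\pi_t$ assign to each possible avalanche its expected number of occurrences up to time $t$, divided by the expected total number of avalanches. Let $\pi$ be any limit point of $\pi_t$ as $t\to\infty$. Let $\pi^*$ be the avalanche distribution of the static network with weights $W$ and the same input, in its uniform stationary state (see **Methods**). Distinct neurons $i,j$ are neighbours if $A_{ij}+A_{ji}>0$.

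**Theorem 2.** *Let $\lambda<1$ and $0<\varepsilon\le1/2$, and suppose that each neuron has at most $D$ neighbours. There is $u_0>0$, depending only on $\alpha_\pm,\lambda,D,\eta,I,\varepsilon$, such that*
$$\|\pi-\pi^*\|_{\rm TV}\le\varepsilon\qquad\text{whenever }u\le u_0 .\tag{5}$$
*In particular $u_0$ does not depend on $N$. On periodic lattices $(\mathbb Z/n\mathbb Z)^d$ one can take $u_0=(\varepsilon\eta I)^p$, with $p$ depending only on $d,\alpha_\pm,\lambda$. For $A_{ij}=\alpha/N$ one can take $u_0=(\varepsilon\eta I/N)^p$, with $p$ depending only on $\alpha,\lambda$.*

*For constant amplitudes ($\lambda=1$), fix $\eta$ and either one network or the family of all periodic lattices of a given dimension with a given uniform weight. For all but countably many $I$, (5) holds with some $u_0>0$ common to the family.*

To obtain exponents, take $A=\alpha P$ with $P$ a stochastic matrix and $\alpha>1$. Then $\beta$ is constant and
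$$W=wP,\qquad m:=1-w=\eta/\beta\sim\frac{\eta}{\alpha-1}\quad(\eta\to0).$$
Give each rooted spanning forest of the network a weight, with a factor $m$ for every root and a factor $W_{ij}$ for every vertex $i$ with parent $j$. Choose a forest with probability proportional to its weight. If $I\le m$, then
$$\pi^*(U_0,\dots,U_k)\ \propto\ \Pr(\text{the forest has a tree with levels }U_0,\dots,U_k).\tag{6}$$
This static identity is essentially known [8,11]; we include a proof. With Theorem 2 it says that the avalanches of the network with dynamical synapses are the trees of a random spanning forest.

**Theorem 3.** *Fix $\alpha>1$, and let $A=\alpha P$, where $P$ is the simple random walk on one of the graphs below. Let $\eta\to0$, with $I\le m$, with (5) holding for $\varepsilon=\eta^2$, and with $N\ge N_0(\eta)$.*

*(a) On periodic lattices of dimension $d=2,3,4$, for each fixed $0<a<d/2$,*
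$$\pi(L\ge k)=k^{2/d-1+o(1)}\qquad\text{at }k=\eta^{-a}.$$

*(b) On periodic lattices of dimension $d\ge5$, and on regular graphs of fixed degree at least $3$ that converge locally to a tree (such as random regular graphs),*
$$c\,k^{-1/2}\le\pi(L\ge k)\le C\,k^{-1/2}\qquad\text{for }1\le k\le c\,\eta^{-2}.$$
*The joint law of size and duration tends to a limit independent of $\alpha$. In this limit the probability of a duration at least $k$ lies between $c/k$ and $C/k$.*

In the convention $P(L)\sim L^{-\gamma}$, these tails correspond to $\gamma=2-2/\min(d,4)$, and the duration exponent in (b) is $2$. The ranges are optimal as powers of $\eta$, because the mean size under $\pi^*$ is $O(1/\eta)$. The exponents are those predicted for sandpile waves [12], with upper critical dimension four rather than the six of percolation. For the forest at $m=0$, rigorous tail estimates are due to Hutchcroft [13] for $d\ge5$, to Hutchcroft and Sousi [14] for $d=4$, and to Li, Liu and Shiraishi [15] for $d=3$.

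For the fully connected network, (6) gives the formula of [5],
$$\pi^*(L)=L^{L-2}\binom{N-1}{L-1}\Big(\frac wN\Big)^{L-1}\Big(1-\frac{wL}N\Big)^{N-L-1}\frac{Nm}{Nm+w}.\tag{7}$$
For $N^{-1}\le m\le N^{-1/2}$, Stirling's formula shows that this is of order $L^{-3/2}$ for all $L\le N/2$. Theorem 2 with $\varepsilon=N^{-2}$ transfers this power law, which extends to the scale of the system, to slow dynamical synapses.

In summary, the replacement of dynamical by static synapses made in [1] becomes exact for slow depression, and the resulting network is critical for every $\alpha>1$ in the limit of slow drive. This requires a separation of scales, but no tuning of the couplings. The separation demanded by our proof is strong, and we have not optimized it. The results therefore do not contradict the simulations of [3] at $u=0.2$. They show that the absence of microscopic conservation does not exclude sandpile criticality, even in finite dimensions.

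## Methods

Constants $c,C>0$ depend only on $\alpha_\pm$ and $\lambda$, and in the proof of Theorem 3 also on the dimension or degree. Vector inequalities are componentwise. We write $\mathbf 1$ for the vector of ones and $\mathbf 1_F,\mathbf 1_o$ for indicator vectors.

**The matrix $W$.** The right side of the first equation in (2) is increasing in $\beta$ and maps $[\alpha_--1,\alpha_++1]^N$ into itself. It therefore has a fixed point there. If $\beta,\beta'$ are positive solutions and $a=\max_i\beta_i'/\beta_i>1$, applying the map to $\beta'\le a\beta$ gives $\beta'<a\beta$, a contradiction. This proves uniqueness.

Equation (2) reads $W\beta=\beta-\eta\mathbf 1$. Since $\rho(W)$ lies between the smallest and largest of the ratios $(W\beta)_i/\beta_i$, we obtain (3). With $G=(1-W)^{-1}=\sum_{k\ge0}W^k$, we also obtain
$$G\mathbf 1=\beta/\eta\le C/\eta,\qquad W^k\mathbf 1\le Ce^{-c\eta k}.\tag{8}$$

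**Proof of Theorem 1.** We use the slow time $s=t/\tau$. Up to time $s$, let $K_j$ be the external input to neuron $j$, let $n_j$ be its number of spikes, and let $S_j$ be the sum of the values of $x_j$ just before these spikes. Then $n=K+AS-h+h(0)$. Put
$$\hat n_j=\frac{un_j}{\beta_j},\qquad \hat S_j=\frac{uS_j}{\beta_jx_j^*},\qquad Q_{jk}=\frac{W_{jk}\beta_k}{\beta_j},\qquad q_j=\frac\eta{\beta_j}.$$
Then $Q\mathbf 1+q=\mathbf 1$, and
$$\hat n=Q\hat S+qs+E,\qquad E_j=\frac u{\beta_j}\big(K_j-\tau s-h_j+h_j(0)\big).\tag{9}$$
By (1), $uS_j\le1+s$. Also $|\langle E_j\rangle|\le Cu$, so $\langle\hat n_j\rangle\le C(1+s)$.

Fix a neuron $o$, and let $g$ be row $o$ of $(1-Q)^{-1}$. It satisfies
$$g\ge0,\qquad g_o\ge1,\qquad g(1-Q)=\mathbf 1_o,\qquad g\cdot q=1,\qquad g\cdot\mathbf 1\le C/\eta .$$
Write $v_j=\log(x_j/x_j^*)$. We first show that an excess of resources upstream of $o$ forces $o$ to release transmitter faster.

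Let $\ell=u^{1/3}$. For $s\ge\ell$, let $\Delta$ denote the increment over $(s-\ell,s]$, and set
$$\sigma=\Delta\hat S/\ell,\qquad r_j=\big(\Delta\hat n_j+|\Delta E_j|/\ell\big)/x_j^* .$$
Resources recover at rate at most $1$. Hence every spike of $j$ in this window has $x_j\ge x_j(s)-\ell$, and $\Delta\hat S_j\ge(e^{v_j(s)}-\ell/x_j^*)\Delta\hat n_j$. With (9) this gives
$$e^{v_j}(Q\sigma+q)_j\le\sigma_j+r_j .$$
In particular $\sigma+r>0$. Concavity of the logarithm and $Q\mathbf 1+q=\mathbf 1$ give
$$\log(Q\sigma+q)_j\ge\log\big(Q(\sigma+r)+q\big)_j-\frac{(Qr)_j}{q_j}\ge\sum_kQ_{jk}\log(\sigma_k+r_k)-\frac{(Qr)_j}{q_j}.$$
We combine these inequalities and sum against $g$. Only the logarithm at $o$ survives, and $\log y\le y-1$ yields
$$g\cdot v\le\sigma_o-1+r_o+\sum_jg_j(Qr)_j/q_j .$$

The variance of $\Delta K_j$ is at most $\tau\ell$, so $\langle|\Delta E_j|\rangle\le Cu(\sqrt{\tau\ell}+1)\le C\ell^2$. Therefore $\int_\ell^s\langle r_j\rangle\le C\ell(1+s)$. Moreover $\int_\ell^s\sigma_o\le\hat S_o(s)$, and $g\cdot v\le C/\eta$ at all times. Hence
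$$\int_0^s\langle g\cdot v\rangle\le\langle\hat S_o(s)\rangle-s+C\ell\eta^{-2}(1+s).\tag{10}$$

Now let $\varphi(v)=e^v-1-v\ge0$ and $V=\sum_jg_j\varphi(v_j)/\beta_j$. Weighted Volterra functions of this kind are familiar from epidemic models [16]. Between spikes,
$$\frac{d\varphi(v_j)}{ds}=\beta_jv_j-\varphi(v_j)-(1+\beta_j)\varphi(-v_j)\le\beta_jv_j-\psi_j,$$
where
$$\psi_j=\varphi(v_j)+\varphi(-v_j)=\frac{(x_j-x_j^*)^2}{x_jx_j^*}.$$
A spike of $j$ changes $\varphi(v_j)$ by $-\log(1-u)-ux_j/x_j^*\le u+u^2-ux_j/x_j^*$. By (9), the jumps of $V$ up to time $s$ sum to at most
$$g\cdot\big((1+u)\hat n-\hat S\big)=s-\hat S_o+g\cdot E+u\,g\cdot\hat n .$$
In expectation, the terms $s-\hat S_o$ cancel the leading terms of (10). Keeping only the coordinate $o$ on the left, we obtain
$$\langle\varphi(v_o(s))\rangle+\int_0^s\langle\psi_o\rangle\le CV(0)+Cu^{1/3}\eta^{-2}(1+s).\tag{11}$$
No constant here involves $\lambda$. Since $\psi_o\ge(x_o-x_o^*)^2$, this proves (4). ∎

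**Weights at spike times.** Rare large avalanches could contribute little to the time average (4) and still contain many spikes. To exclude this, let $X_o(t)$ be the sum of $|x_o-x_o^*|$ over the spikes of $o$ up to time $t$, evaluated just before each spike. Consider
$$f(x)=\int_{x_o^*}^x\frac{(y-x_o^*)^2}{y}\,dy .$$
We have $-C(1+\varphi(v_o))\le f(x_o)\le C$. Between spikes $df(x_o)/ds\le\psi_o$, and each spike lowers $f(x_o)$ by at least $u[(x_o-x_o^*)^2/2-u^2]$.

Per unit of the original time $t$, the expected number of spikes of $o$ is asymptotically at most $C/\eta$. By (11), the expected sum of $(x_o-x_o^*)^2$ over these spikes is then asymptotically at most $Cu^{1/3}\eta^{-3}$. The Cauchy–Schwarz inequality gives
$$\limsup_{t\to\infty}\langle X_o(t)\rangle/t\le Cu^{1/6}\eta^{-2}.\tag{12}$$

**The static network.** We combine the torus representation [8,11] with the least action principle for sandpiles [17]. Call $n\in\mathbb Z^N$ *stable* for $y\in\mathbb R^N$ if $y-(1-W)n<\mathbf 1$. Stable vectors exist, as one sees by rounding a large multiple of $\beta$. They are bounded below by $G(y-\mathbf 1)$ and are closed under componentwise minima. Hence there is a least one, $\mathcal N(y)$, and it increases with $y$.

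Put $H(y)=y-(1-W)\mathcal N(y)$. Then $H(y)\in[0,1)^N$, because $H_i<0$ would allow us to lower $\mathcal N_i$. By (8),
$$|\mathcal N(y)-Gy|\le C/\eta .\tag{13}$$

Start a static avalanche from $H(y)+\zeta\mathbf 1_o$. Its spike counts cannot exceed $\mathcal N(y+\zeta\mathbf 1_o)-\mathcal N(y)$, since the first neuron to exceed its entry would have to fire below threshold. By minimality they equal this vector. In particular each neuron fires at most $C/\eta$ times.

The map $H$ is periodic under the lattice $(1-W)\mathbb Z^N$. Call a random vector $Y$ *uniform* if it is uniformly distributed modulo this lattice. Then $H(Y+z)$ has the law of $H(Y)$ for every fixed $z$. This law is the uniform stationary state. The distribution $\pi^*$ is obtained from it by giving an independent input to a uniformly chosen neuron and conditioning on a spike. We also obtain Dhar's formula [10],
$$\langle\mathcal N(Y+z)-\mathcal N(Y)\rangle=Gz .\tag{14}$$

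We need three consequences.

(i) *An input to $o$ starts an avalanche with probability at least $c\eta I$.* The mean number of spikes of $o$ is $\langle\zeta\rangle G_{oo}\ge I/2$, and this number never exceeds $C/\eta$.

(ii) *$H_i(Y)$ has a density bounded by $C/\eta$.* Suppose $H_i(Y)\in[a,a+\delta)\subset[0,1)$. Then $\mathcal N_i$ increases by at least one between $Y+(1-a-\delta)\mathbf 1_i$ and $Y+(1-a)\mathbf 1_i$. By (14) this has probability at most $\delta G_{ii}$.

(iii) *If $y\le y'$ on a set $B$, and $\mathcal N(y)\le\mathcal N(y')$ at all outside neighbours of $B$, then $\mathcal N(y)\le\mathcal N(y')$ on $B$.* Indeed, the vector equal to $\min(\mathcal N(y),\mathcal N(y'))$ on $B$ and to $\mathcal N(y)$ elsewhere is stable for $y$.

**Proof of Theorem 2.** We compare the responses of the two networks to an additional input given to neuron $o$ at time $t$. Fix $T\ge2$, $0<\delta\le1$, and integers $R,R'\ge2$, and assume $u\le\eta^2\delta$. Let $B$ and $B^+$ be the balls around $o$ of radii $R+R'$ and $R+R'+1$. Let $\Omega(R)\le(D+1)^R$ be the largest size of a ball of radius $R$.

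*Step 1: bounds on the spike counts.* From now on $K$ and $n$ denote the inputs and spike counts of the dynamical network during $(t-T,t]$. Set
$$y=h(t-T)+K,\qquad b=A\big(X(t)-X(t-T)\big)+\mathbf 1_{\{j:K_j<1\}} .$$
Throughout the window, the accumulated synaptic input differs by at most $b$ from what the same spikes would deliver with weights $W$. It follows that
$$\mathcal N(y-b)\le n\le\mathcal N(y+b).\tag{15}$$
The lower bound holds because $n$ is stable for $y-b$. For the upper bound, note that $\mathcal N(y+b)\ge0$ since $y+b\ge\mathbf 1$. The first neuron to exceed its entry in this vector would again have to fire below threshold.

By (12) and Chebyshev's inequality, the long-run average over $t$ of $\langle b_j\rangle$ is at most
$$\kappa=C\big(Tu^{1/6}\eta^{-2}+T^{-1}\big).$$
Long-run averages are understood as upper limits.

*Step 2: local mixing.* We construct a uniform $Y$ such that, with probability at least $1-\omega$,
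$$|Y-y|\le\delta\ \text{ on }B,\qquad |Y-y|\le C\ \text{ everywhere},\tag{16}$$
where $\omega\to0$ as $T\to\infty$.

Suppose first that $\lambda<1$. A sum of $k\ge1$ amplitudes has a log-concave density bounded by $C/(I\sqrt k)$. Averaging over the Poisson number of inputs shows that a shift by at most $C$ changes the law of $K_j$ by at most $C/\sqrt{IT}$ in total variation.

Let $\Theta$ be uniform on $[0,1)^N$ and independent of the network. Given $\Theta$, use independent maximal couplings to choose, for $j\in B$, variables $K_j'$ with the law of $K_j$ such that
$$K_j'+((1-W)\Theta)_j=K_j$$
except with probability $C/\sqrt{IT}$. Put $K'_j=K_j$ outside $B$. The conditional law of $K'$ depends on neither $\Theta$ nor $h(t-T)$. Hence $Y=h(t-T)+K'+(1-W)\Theta$ is uniform, and (16) holds with $\omega=C|B|/\sqrt{IT}$.

Now let $\lambda=1$. For a nonzero integer vector $k$ supported on $B^+$, put $\xi=G^{\mathsf T}k\ne0$. Then
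$$\big|\langle e^{2\pi \mathrm i\,k\cdot Gy}\rangle\big|\le\exp\Big(-\frac TI\sum_j(1-\cos2\pi I\xi_j)\Big).$$
Exclude the countably many $I$ for which some $I\xi_j$ is a nonzero integer, as $k$ ranges over all integer vectors. The sum in the exponent is then positive. For periodic lattices, make this exclusion for every side length, and also for finitely supported $k$ on $\mathbb Z^d$. As the side grows, $\xi$ converges pointwise to its nonzero counterpart on $\mathbb Z^d$. So for each $k$ the sum is bounded below uniformly in the side length.

By Weyl's criterion, the restriction of $Gy$ to $B^+$ becomes uniformly distributed modulo $1$ as $T\to\infty$, uniformly in $t$ and over the family. We can therefore couple it with independent uniform phases that lie within $\delta/C$ of it with probability tending to one. Take independent uniform phases outside $B^+$ as well. Lift all phases to a vector $\Theta$ within $1/2$ of $Gy$. Then $Y=(1-W)\Theta$ is uniform and satisfies (16).

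*Step 3: the potentials near $o$.* Consider the event on which (16) holds, $Gb\le\delta$ on $B^+$, and $|x(t)-x^*|\le\eta\delta$ on $B$. By (4), (8) and Markov's inequality, the long-run probability of its complement is at most
$$\omega+C|B^+|\kappa/(\eta\delta).$$
On this event $b\le\delta$ on $B^+$, and (13) gives $|\mathcal N(y\pm b)-\mathcal N(Y)|\le C/\eta$ there.

Let $z$ equal $2\delta$ on $B$ and $C_1/\eta$ elsewhere. For a large enough constant $C_1$, (13) and $Gz\ge z$ show that
$$\mathcal N(Y-z)\le\mathcal N(y-b),\qquad\mathcal N(y+b)\le\mathcal N(Y+z)$$
on $B^+\setminus B$. By (iii), the same holds on $B$. With (15) we get
$$\mathcal N(Y-z)\le n\le\mathcal N(Y+z)\qquad\text{on }B .$$
The vector $z$ is deterministic, so (14) applies to it, however $b$ and $Y$ are correlated. For $i$ within distance $R$ of $o$, (8) and (14) give
$$\Pr\big(\mathcal N_i(Y-z)\ne\mathcal N_i(Y+z)\big)\le2(Gz)_i\le C\delta/\eta+C\eta^{-2}e^{-c\eta R'} .$$
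Outside these exceptional events, $n=\mathcal N(Y)$ within distance $R$ of $o$. Consequently $|h(t)-H(Y)|\le2\delta$ within distance $R-1$.

*Step 4: the avalanche.* Give the same independent input $\zeta$ to $o$ in the dynamical network and in the static state $H(Y)$. By (14), the static avalanche leaves the ball of radius $R-2$ with probability at most $\sum_{j:\,{\rm dist}(j,o)\ge R-1}G_{jo}$. By (8), the average of this sum over $o$ is at most $C\eta^{-1}e^{-c\eta R}$.

Suppose that it stays in this ball. As long as the generations of the two avalanches agree, each neuron has fired at most $C/\eta$ times. The resources of the firing neurons thus remain within $\eta\delta+Cu/\eta\le C\eta\delta$ of $x^*$. The potentials in the two networks then differ by at most $C\delta$ within distance $R-1$, and neurons farther away receive no input. So the next generations agree unless one of these static potentials is within $C\delta$ of $1$.

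The static potential of $i$ has the form $(H(Y)+\zeta\mathbf 1_o-(1-W)k)_i$, with an integer vector $0\le k\le C/\eta$. Let $\Xi$ bound the number of possible values of $((1-W)k)_i$. We can take $\Xi=(C/\eta)^{D+1}$ in general, and $\Xi=C(D+1)/\eta^2$ if all nonzero weights are equal. By (ii), some such potential is within $C\delta$ of $1$ with probability at most $C\Omega(R)\Xi\delta/\eta$.

Averaged over $o$ and $t$, the probability that the two responses differ is therefore at most
$$C\left[\frac{e^{-c\eta R}}\eta+\Omega(R)\Big(\frac{e^{-c\eta R'}}{\eta^2}+\frac{\Xi\delta}\eta\Big)+\omega+\frac{\Omega(R+R'+1)}{\eta\delta}\Big(\frac{Tu^{1/6}}{\eta^2}+\frac1T\Big)\right].\tag{17}$$
Because the inputs are Poisson, the expected number of avalanches of a given type is proportional to the time integral of the probability that an additional input produces it. By (i), conditioning on a spike multiplies the error (17) by at most $C/(\eta I)$.

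Choose $R$, $R'$, $\delta$, $T$ and $u_0$, in this order, to make each term of (17) smaller than $c\,\varepsilon\eta I$. This proves (5).

For the explicit thresholds, let $\lambda<1$. On a lattice $\Omega(R)\le(2R+1)^d$. We can then take $R,R'$ of order $\eta^{-1}\log(1/\varepsilon\eta I)$, and $\delta$, $1/T$, $u_0$ equal to powers of $\varepsilon\eta I$. For the fully connected network $\Omega\le N$ and $\Xi\le CN/\eta^2$, so the same choices work with $\varepsilon\eta I/N$. ∎

**Derivation of (6) and (7).** We use the burning algorithm [10,18]. Write $W(i,F)=\sum_{j\in F}W_{ij}$. The state $H(Y)$ is uniform on the fundamental domain $\mathcal R=\{h\in[0,1)^N:\mathcal N(h)=0\}$.

Call a nonempty set $F$ *forbidden* if $h_i<W(i,F)$ for all $i\in F$. Then $h\in\mathcal R$ exactly when no set is forbidden. Indeed, if $F$ is forbidden, then $-\mathbf 1_F$ is stable. Conversely, suppose $-k$ is stable with $k\ge0$ and $k\neq0$, and let $F$ be the set where $k$ attains its maximum $k_*$. For $i\in F$ we have $h_i<W(i,F)-m(k_*-1)$, so $F$ is forbidden.

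Let $Z(F)$ be the total weight of the rooted spanning forests of $F$. We claim that $Z(F)$ is the volume of the set of $(h_i)_{i\in F}$ with $0\le h_i<m+W(i,F)$ and no forbidden subset. To see this, remove in successive rounds all $i$ with $h_i\ge W(i,F')$, where $F'$ is the set that remains. All vertices are removed exactly when no subset is forbidden. Fix the sets removed in each round. A vertex of the first round then has $h_i$ in an interval of length $m$. A later vertex has $h_i$ in an interval of length $W(i,F'')$, where $F''$ is the preceding round. The product of these lengths is the weight of the forests with these levels, which proves the claim. In particular $\mathcal R$ has volume $Z=Z(\{1,\dots,N\})$.

Since $\zeta\le m$, the vector $\mathbf 1$ is stable for $h+\zeta\mathbf 1_o$, so no neuron fires twice. The avalanche $(U_0=\{o\},U_1,\dots,U_k)$, with union $U$, occurs exactly when the following hold:

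- $h_o\in[1-\zeta,1)$;
- for $i\in U_l$ with $l\ge1$, we have $1-W(i,\bigcup_{l'<l}U_{l'})\le h_i<1-W(i,\bigcup_{l'<l-1}U_{l'})$;
- for $i\notin U$, we have $h_i<1-W(i,U)=m+W(i,U^c)$.

Under these conditions no forbidden set $F$ meets $U$, because a member of $F$ that fires earliest has $h_i\ge W(i,F)$. The probability of the avalanche is therefore
$$\langle\zeta\rangle\,\frac{Z(U^c)}Z\prod_{l=1}^k\prod_{i\in U_l}W(i,U_{l-1}).$$
This is $\langle\zeta\rangle/m$ times the probability in (6).

On the complete graph, Cayley's formula and $Z(U^c)=m(1-wL/N)^{N-L-1}$ give (7). The normalization follows from (14): an input to $o$ causes a spike with probability $\langle\zeta\rangle G_{oo}$, and $G_{oo}=1+w/(Nm)$.

**Proof of Theorem 3.** Condition the forest on $o$ being a root, and let $\mathcal T_m$ be the tree of $o$. Wilson's algorithm [19, Ch. 4] generates this forest from loop-erased random walks, started at the vertices in any order. Each walk is killed with probability $m$ per step, and stops on hitting $o$ or an earlier path.

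The construction also applies on the limiting graph, which is $\mathbb Z^d$ or a regular tree. There, the killed walk from $i$ hits $j$ with probability $p(i,j)=G_{ij}/G_{jj}$. Hence
$$\Pr(i\in\mathcal T_m)=p(i,o),\qquad\chi(m):=\langle|\mathcal T_m|\rangle=\frac1{mG_{oo}} .\tag{18}$$
Whether $\mathcal T_m$ equals a given finite tree is decided by finitely many killed walks. Its law on the finite graphs therefore converges to its law on the limiting graph, for all but a vanishing fraction of the choices of $o$. Each vertex is a root with probability between $m$ and $1$, so the exceptional choices are negligible in (6).

For $N\ge N_0(\eta)$, size and duration under $\pi$ are thus within $2\eta^2$ in total variation of the size and number of levels of $\mathcal T_m$. This error is negligible in all the assertions. It remains to estimate $\mathcal T_m$ on the infinite graph. From now on $L=|\mathcal T_m|$, and we recall that $m$ is of order $\eta$.

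*Monotonicity.* In a finite region with wired boundary, our forest is a weighted spanning tree in which every vertex has an additional edge to the root. The conductance of this edge is proportional to $m/(1-m)$. By the Feder–Mihail theorem [19, Theorem 4.6], the presence of an edge is negatively correlated with every increasing event in the other edges. So the forest decreases stochastically as $m$ increases. It also increases with the region [19, Ch. 10], so the limits of large region and small $m$ commute.

Consequently $\mathcal T_m$ increases in law, as $m\downarrow0$, to the tree $\mathcal T_0$ of $o$ in the $o$-wired uniform spanning forest. This limit does not involve $\alpha$.

*Upper bounds.* For the graphs in (b), Hutchcroft [13, Theorem 7.1] proved that $\Pr(|\mathcal T_0|\ge k)$ is of order $k^{-1/2}$, and that the intrinsic diameter of $\mathcal T_0$ is at least $k$ with probability of order $k^{-1}$. This gives the upper bound and the last two assertions in (b).

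For $d=4$, Hutchcroft and Sousi [14, Theorem 1.6] proved $\Pr(|\mathcal T_0|\ge k)\le Ck^{-1/2}(\log k)^{1/2+o(1)}$. For $d=2$ the required upper bound is trivial.

For $d=3$ we give a short proof of the bound we need (see [15] for a detailed study). It uses Schramm's device of first running Wilson's algorithm from a net [20]. Let $r=\lfloor R/\log^3R\rfloor$, and start walks at the $O(\log^9R)$ points $i\in r\mathbb Z^3$ with $R/4\le|i|_\infty\le2R$. Except with probability $O(R^{-1}\log^9R)$, none of them hits $o$. Each net point then lies on an infinite path outside $\mathcal T_0$.

Mark on each such path one point at each distance $1,\dots,r$ from its start. The Green function is of order $1/(1+|i-j|)$. A walk starting within distance $r$ of the net point therefore makes on average at least $c$ visits to its marked points before travelling distance $Cr$. A walk starting at one of these points makes on average at most $C\log r$ visits to them. So the former walk hits the path with probability at least $c/\log r$.

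A walk from distance $R$ has $cR/r$ successive chances of this kind before reaching $o$. Its starting point thus belongs to $\mathcal T_0$ with conditional probability at most $e^{-c\log^2R}$. Summing over the $O(R^2)$ points at distance $R$ gives
$$\Pr\big(|\mathcal T_0|>(2R+1)^3\big)\le CR^{-1}\log^9R .$$
We conclude that $\Pr(L\ge k)\le k^{2/d-1+o(1)}$ for $d=2,3,4$, uniformly in $m$.

*Lower bounds.* For $n>k$,
$$\Pr(L\ge k)\ge\frac{\langle\min(L,n)\rangle-\langle\min(L,k)\rangle}n .\tag{19}$$

Let $d\le4$ and $n\le\eta^{-d/2}$. Take a box around $o$ with at most $n$ points and side of order $n^{1/d}$. The killed walk from $o$ spends mean time at least $cn^{2/d}$ in this box, and $G_{oo}\le C\log(1/\eta)$. By (18) and the symmetry of $G$,
$$\langle\min(L,n)\rangle\ge c\,n^{2/d}/\log(1/\eta).$$
The upper bounds give $\langle\min(L,k)\rangle\le k^{2/d+o(1)}$. Taking $k=\eta^{-a}$ and $n=k^{1+\delta}$ in (19), with $\delta>0$ arbitrarily small, proves (a).

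For (b) we use a tree-graph bound in the manner of [21]. Run Wilson's algorithm from $i$ and then from $j$. If both lie in $\mathcal T_m$, the second walk hits a vertex $l$ that the first visited on its way to $o$. Therefore
$$\Pr(i,j\in\mathcal T_m)\le\sum_lp(i,l)\,p(l,o)\,p(j,l),$$
and summation gives $\langle|\mathcal T_m|^2\rangle\le\chi(m)^3$.

The function $\chi$ is continuous and $\chi(1)=1$. For $1\le n\le\chi(m)^2$ we can thus choose $m'\ge m$ with $\chi(m')=\sqrt n$. Monotonicity and the inequality $\min(L,n)\ge L-L^2/4n$ give
$$\langle\min(L,n)\rangle\ge\chi(m')-\frac{\chi(m')^3}{4n}=\frac34\sqrt n .$$
The graphs in (b) are transient, so $\chi(m)\ge c/\eta$. The upper bound gives $\langle\min(L,k)\rangle\le C\sqrt k$. Taking $n$ in (19) to be a large constant multiple of $k$ yields $\Pr(L\ge k)\ge ck^{-1/2}$ for $k\le c\eta^{-2}$. ∎
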